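\documentclass[12pt,a4paper,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{natbib}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\title{The cost of two-sided noncompliance for spillover effect estimation using instrumental variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Instrumental variable (IV) methods for spillover effects with multiple peers usually assume one-sided noncompliance. This paper determines the cost of dropping that assumption under monotonicity and irrelevance, with bounded outcomes. We study the average spillover effect on an individual whose $m$ peers change their take-up when they are assigned to treatment. If the individual's own take-up does not respond to the peers' assignment, this effect is point identified, but only if all $2^m$ peer assignments are used. When at least half of $N$ groups respond, its minimax error over all designs is of order $\min\{1,\sqrt{2^m/N}\}$. Approximation is cheaper. For large $m$, $N\geq m^5$, and a reduced form of at least $1/m$, a randomized saturation design recovers the effect up to a factor of order $1+\sqrt{m/\log N}$. No design, even an adaptive one, improves this factor by more than its logarithm.
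\end{abstract}

\section{Introduction}
A local average treatment effect is a reduced form divided by the share of units that respond to the instrument \citep{imbens1994}. For a spillover effect, the responding unit is a group of peers. If nobody can be treated without being assigned, a group responds exactly when some peer takes up after all peers are assigned, and this can be observed. Many treatments are also available outside the experiment. A treated peer may then be an always-taker, or may have been drawn in by the assignment of someone else.

\citet{nibbering2025} develop an IV framework that allows for such spillovers in take-up. They bound spillover effects in two settings: with one peer, and with multiple peers under one-sided noncompliance. For the remaining setting, they argue informally that every combination of peer instruments has to be considered, and that this is infeasible in large groups.

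This paper establishes how far their results extend to that setting. Our parameter is the average spillover effect among individuals whose peers respond to assignment. It equals their parameter in both settings that they solve. We show that the share of responding groups is identified for any number of peers $m$, from the event that every peer does the opposite of their assignment. The effect is therefore point identified if the individual's own take-up does not respond to the assignment of the peers. Three results describe the limits of this identification, for outcomes in $[0,1]$.

First, no peer assignment can be omitted. Leaving out one of them can leave the effect undetermined by a factor of two. With only $M\geq m$ assignments, the factor can be of order $\sqrt{m/\log M}$, even with unlimited data.

Second, if at least half of the groups respond, the minimax error with $N$ groups is of order $\min\{1,\sqrt{2^m/N}\}$. The lower bound covers adaptive designs. It uses populations with a strong first stage and a noiseless linear-in-means outcome.

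Third, we determine what can be learned from fewer than $2^m$ groups. For large $m$, $N\geq m^5$, and a reduced form of at least $1/m$ in absolute value, the effect can be recovered up to a factor of order $1+\kappa$, where $\kappa=\sqrt{m/\log N}$. No design attains a factor of smaller order than $\kappa/\log(2+\kappa)$. We do not close this logarithmic gap.

These results complement the literature on IV estimation with interference. \citet{kang2016}, \citet{ditraglia2023}, and \citet{vazquez2023} identify spillover effects under one-sided noncompliance. \citet{imai2021} and \citet{hoshino2024} use assumptions similar to irrelevance for other parameters, and \citet{acerenza2026} compute sharp bounds on population effects by linear programming. \citet{heckman2018} and \citet{goff2024} give general linear conditions under which complier groups are identified, and our identification formula is linear in the same sense. None of these results gives the number of assignments or groups that our parameter requires. \citet{kang2018} prove an impossibility result for cluster-randomized trials, whereas we allow any design. The lower bounds of \citet{basse2018} and \citet{kandiros2026} arise from interference in the outcomes. In our problem the reduced form needs only two assignments, and the whole difficulty lies in the first stage.

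Two ingredients are borrowed. One step of the third lower bound matches moments on squared integers, as in work on approximate inclusion--exclusion and polynomial approximation \citep{linial1990,spalek2008,wu2019}. \Cref{prop:personal} adapts the complex-analytic method used for population recovery by \citet{polyanskiy2017} and \citet{de2020}. To our knowledge, the constructions with spillover compliers and the variance bound for the saturation design are new.

\Cref{sec:iv} introduces the framework. \Cref{sec:id} studies identification and \Cref{sec:est} studies estimation. \Cref{sec:personal} shows that the cost of order $2^m$ is due to spillovers in take-up. The appendix contains the proofs.

\section{Instrumental variables with interference}\label{sec:iv}
A group consists of a focal individual $i$ and $m\geq2$ peers. Individual $i$ has a binary instrument $Z_i$, a binary treatment $D_i$, and an outcome $Y_i\in[0,1]$. The vectors $Z_{(i)}$ and $D_{(i)}$ collect the instruments and treatments of the peers. Where a vector is expected, $0$ and $1$ denote constant vectors. The potential treatments of the whole group are $D(z_i,z_{(i)})=(D_i(z_i,z_{(i)}),D_{(i)}(z_i,z_{(i)}))$.

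\subsection{Identifying assumptions}
We impose the assumptions of \citet{nibbering2025} on every member of the group, and we do not impose one-sided noncompliance.

\begin{assumption}[Exclusion and independence]\label{ass:iv}\ \\
The potential outcomes $Y_i(d_i,d_{(i)})$ do not depend on the instruments. The potential outcomes and treatments of a group are jointly independent of its instruments.
\end{assumption}

\begin{assumption}[Monotonicity]\label{ass:mono}\ \\
Each element of $D(z)$ is nondecreasing in each element of $z$.
\end{assumption}

\begin{assumption}[Irrelevance]\label{ass:irr}\ \\
If $z$ and $z'$ differ only for member $j$, and $D_j(z)=D_j(z')$, then $D(z)=D(z')$.
\end{assumption}

A \emph{population} is a distribution of potential outcomes and treatments that satisfies these assumptions. Besides always-takers, never-takers, and compliers, it may contain spillover compliers, whose take-up depends on the assignment of others. Examples are social compliers, who take up once anyone in their circle is assigned, and group compliers, who take up only if everyone in it is assigned.

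\subsection{Causal parameters of interest}
For $d=0,1$, define the responding groups and their share by
\[
\mathcal C_d=\{D_{(i)}(d,1)\neq D_{(i)}(d,0),\ D_i(d,d)=d\},\qquad s(d)=\PP[\mathcal C_d].
\]
If $s(d)>0$, the local average spillover effect is
\begin{equation}\label{eq:theta}
\theta(d)=\E\big[Y_i(d,D_{(i)}(d,1))-Y_i(d,D_{(i)}(d,0))\,\big|\,\mathcal C_d\big].
\end{equation}
It measures the effect of the take-up that is induced by assigning all peers, with own treatment fixed at $d$.

The parameter $\tau_S(d)$ of \citet{nibbering2025} also conditions on $D_{(i)}(d,0)=0$. This condition is automatic with one peer or with one-sided noncompliance, so that $\theta(d)=\tau_S(d)$ in both cases. Otherwise it discards every group with an always-taker, and it can prevent identification. To see this, let $i$ be a complier with two peers, whose take-up is $(\max\{z_1,z_2\},z_2)$ or $(1,z_2)$ with equal probability. Let $Y_i(\cdot,(1,1))=1$ for one of these two types, and set all other potential outcomes to zero. Both types have take-up $(1,1)$ exactly when $z_2=1$. The data therefore do not reveal which type has the positive outcome, and $\tau_S(d)$ may be $0$ or $1$. For this reason we work with $\theta(d)$.

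\section{Identification with multiple peers}\label{sec:id}
Write $\Delta_d\E[X|Z]=\E[X|Z_i=d,Z_{(i)}=1]-\E[X|Z_i=d,Z_{(i)}=0]$ and define
\[
r(d)=\Delta_d\E[Y_i\I\{D_i=d\}|Z],\qquad w(d)=\Delta_d\E[D_i|Z].
\]
We call $r(d)$ the reduced form. The term $w(d)$ is the share of focal individuals whose own take-up responds to the assignment of their peers.

\begin{lemma}[Identification of spillover effects]\label{lemma:id}\ \\
Suppose Assumptions \ref{ass:iv}--\ref{ass:irr} hold. Then
\begin{equation}\label{eq:share}
s(d)=\PP[D_i=d|Z_i=d,Z_{(i)}=d]-\sum_{z\in\{0,1\}^m}\PP[D_i=d,D_{(i)}=1-z|Z_i=d,Z_{(i)}=z].
\end{equation}
If $s(d)>0$, then
\begin{equation}\label{eq:wald}
\theta(d)=\frac{r(d)+(1-2d)\,w(d)\,y(d)}{s(d)},
\end{equation}
where $y(d)=\E[Y_i(d,D_{(i)}(d,1-d))|D_i(d,1)>D_i(d,0)]$, and the second term in the numerator is zero if $w(d)=0$.
\end{lemma}

Each term of the sum in \eqref{eq:share} counts groups in which every peer does the opposite of their assignment. Under irrelevance, such a group has the same take-up under every peer assignment. Conversely, a group that never responds acts in this way under exactly one assignment.

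The only unidentified term in \eqref{eq:wald} is $y(d)$, which also appears with one peer. It can be bounded by the support of the outcome, or by monotone treatment response and selection assumptions as in \citet{nibbering2025}. If $w(d)=0$, which is testable, then $\theta(d)=r(d)/s(d)$ is point identified. All our lower bounds hold in this most favorable case. In the populations that we construct, $i$ is a complier and $Y_i$ does not depend on $D_i$. Restrictions on the response to own treatment, or on selection across the types of $i$, therefore do not remove them.

Formula \eqref{eq:share} uses all $2^m$ peer assignments. The next result shows that this cannot be avoided.

\begin{theorem}[Assignments needed for identification]\label{thm:arms}\ \\
Let $\mathcal Z\subseteq\{0,1\}^m$ be a set of $M$ peer assignments that contains $0$ and $1$. In each case below, there are two populations with $w(d)=0$ that have the stated effects and the same distribution of $(Y_i,D_i,D_{(i)})$ at every assignment in $\{0,1\}\times\mathcal Z$.
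\begin{enumerate}
\item If $M<2^m$, the effects are $\theta(d)=1$ and $\theta(d)=1/2$.
\item If $k\geq2$ is an integer with $k^2\log(kM^2)\leq m$, the effects are $\theta(d)=1$ and $\theta(d)=1/k$.
\end{enumerate}
\end{theorem}

The assignments $0$ and $1$ are needed as well. If all peers are social compliers, $Y_i(d,0)$ is observed only under $Z_{(i)}=0$. If all are group compliers, $Y_i(d,1)$ is observed only under $Z_{(i)}=1$.

\section{Estimation with multiple peers}\label{sec:est}
We observe the instruments, the treatments, and the focal outcome in $N$ groups that are drawn independently from a population. A \emph{design} is any rule, possibly randomized, that chooses the instruments of each group using only the data of earlier groups. We fix $d$ throughout.

\subsection{A randomized saturation estimator}
In a randomized saturation design, the assignment probability varies across groups \citep{baird2018}. Choose an integer $k\geq1$ and let
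\[
p_b=\sin^2\frac{\pi b}{2k}\quad(b=0,\dots,k),\qquad \bar p_b=\frac{p_{b-1}+p_b}{2}\quad(b=1,\dots,k).
\]
For each group, set $Z_i=d$, draw $b$ uniformly from $\{1,\dots,k\}$, and assign the peers independently with probability $\bar p_b$. Let $\ell_p(1)=p$ and $\ell_p(0)=1-p$. With products taken over the peers, define
\[
W'=\prod_j\frac{\ell_{p_{b-1+d}}(Z_j)}{\ell_{\bar p_b}(Z_j)},\qquad
W=\prod_j\frac{\ell_{p_{b-D_j}}(Z_j)}{\ell_{\bar p_b}(Z_j)},\qquad
H=k\,\I\{D_i=d\}(W'-W).
\]
The weight $W$ moves treated peers to the lower saturation $p_{b-1}$ and untreated peers to the higher saturation $p_b$.

\begin{proposition}[Bounds on the share of responding groups]\label{prop:sat}\ \\
Suppose Assumptions \ref{ass:iv}--\ref{ass:irr} hold. Then
\[
s(d)\leq\E[H]\leq k\,s(d)\qquad\text{and}\qquad \E[H^2]\leq 2k^2\Big(1+\sin^2\frac{\pi}{2k}\Big)^m .
\]
\end{proposition}

For $k=1$, the statistic $H$ is unbiased for $s(d)$, and the exponential term is $2^m$. This term falls quickly with $k$. With 30 peers it is about $10^9$ for $k=1$, $800$ for $k=3$, and $15$ for $k=5$. The proposition does not require $w(d)=0$, so it can be combined with any bounds on $y(d)$ in \eqref{eq:wald}.

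\subsection{Point estimation}
Let $\mathcal P$ be the set of populations with $w(d)=0$ and $s(d)\geq1/2$.

\begin{theorem}[Minimax error]\label{thm:rate}\ \\
For all $m\geq2$ and $N\geq1$,
\[
\frac1{36}\min\Big\{1,\sqrt{2^m/N}\Big\}\leq\inf_{\text{design},\,\hat\theta}\ \sup_{\mathcal P}\ \E\big|\hat\theta-\theta(d)\big|\leq 6\min\Big\{1,\sqrt{2^m/N}\Big\}.
\]
Moreover, $\mathcal P$ contains two populations with $\theta(d)=1/2$ and $\theta(d)=1$ whose data are within total variation distance $N/(2^m-2)$ under every design.
\end{theorem}

Uniformly consistent estimation is thus possible if and only if $N/2^m\to\infty$. The instrument is strong in the populations used for the lower bound. Assigning all peers raises the take-up rate of each peer by 50 percentage points, and the outcome equals the fraction of treated peers. Even so, with 30 peers and a million groups, the power of any test of one population against the other exceeds its size by less than $0.001$.

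The construction splits the peers into social compliers and group compliers. The data easily reveal how often each part responds. The share $s(d)$ also depends on whether the two parts respond in the same groups. That is visible only if all the group compliers, and none of the social compliers, are assigned.

\subsection{Estimation up to a factor}
When $N$ is far below $2^m$, one can still ask for the order of magnitude of the effect. Let $\mathcal Q$ be the set of populations with $w(d)=0$ and $|r(d)|\geq1/m$. Let $R(m,N)$ be the infimum of all $R\geq1$ for which some design and estimator satisfy
\[
\PP\big[1\leq\theta(d)/\hat\theta\leq R\big]\geq0.9\quad\text{for every population in }\mathcal Q .
\]

\begin{theorem}[Best attainable factor]\label{thm:factor}\ \\
There are universal constants $c>0$ and $m_0$ such that, for $m\geq m_0$, $N\geq m^5$, and $\kappa=\sqrt{m/\log N}$,
\[
c\,\frac{\kappa}{\log(2+\kappa)}\leq R(m,N)\leq 9(1+\pi\kappa).
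\]
\end{theorem}

The conditions $N\geq m^5$ and $|r(d)|\geq1/m$ make the reduced form easy to estimate, so the theorem isolates the first stage. In this range, a bounded factor is attainable if and only if $\log N$ is at least proportional to $m$. If $N$ is polynomial in $m$, the best factor is $m^{1/2+o(1)}$. The upper bound uses \Cref{prop:sat} with $k=\lceil\pi\kappa\rceil$. We have not optimized the constants.

The lower bound compares a population in which many groups contain a few compliers with one in which few groups contain many. Moment matching makes the two distributions of take-up nearly equal. A small mass of spillover compliers then cancels the remaining difference exactly, except on events too rare to occur in the sample.

\section{The role of spillovers in take-up}\label{sec:personal}
The cost in \Cref{thm:rate} requires both two-sided noncompliance and spillovers in take-up. Under one-sided noncompliance,
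\[
s(d)=\PP[D_i=d,D_{(i)}\neq0|Z_i=d,Z_{(i)}=1],
\]
so the error on $\mathcal P$ is of order $N^{-1/2}$ for every $m$. The next result keeps two-sided noncompliance and imposes the personalized encouragement assumption of \citet{kang2016}.

\begin{proposition}[Personalized encouragement]\label{prop:personal}\ \\
Suppose Assumptions \ref{ass:iv}--\ref{ass:irr} hold and the take-up of each member depends only on their own instrument. Let $0<\varepsilon<1$ and
\[
N\geq\varepsilon^{-2}\exp\{(\pi^2+2\log(1/\varepsilon))\,m^{1/3}\}.
\]
If $Z_i=d$ and the peers are assigned independently with probability $1/2$, there is an estimator with $\E|\hat s-s(d)|\leq3\varepsilon$.
\end{proposition}

For a fixed small error on $\mathcal P$, the required number of groups is therefore bounded under one-sided noncompliance, at most $\exp(O(m^{1/3}))$ under personalized encouragement, and of order $2^m$ with neither.

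\section{Conclusion}
Under monotonicity and irrelevance, one-sided noncompliance is not needed to identify the share of groups that respond to an instrument. It is what makes this share, and the spillover effect among these groups, cheap to estimate. Without it, point estimation takes of order $2^m$ groups in the worst case. Under the conditions of \Cref{thm:factor}, a saturation design gives nearly the best approximation available from fewer groups. The lower bounds concern the effect per responding group. They do not apply to the reduced form or to the effect per additional treated peer \citep{angrist1995}, which need only two peer assignments. Whether the logarithm in \Cref{thm:factor} can be removed remains open.

\appendix

\section{Proof of \Cref{lemma:id}}
Fix $d$ and write $T(z)=D_{(i)}(d,z)$.

\subsection{Constant take-up between two assignments}
For $x\leq x'$ and $v$ in $\{0,1\}^m$, define $x^v$ by $x^v_j=x_j$ if $v_j=1$ and $x^v_j=x'_j$ if $v_j=0$. We claim that
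\begin{equation}\label{eq:key}
T(x)=T(x')=v\iff T(x^v)=v,
\end{equation}
and that in this case $D_i(d,x)=D_i(d,x^v)=D_i(d,x')$.

The forward implication follows from $x\leq x^v\leq x'$ and \Cref{ass:mono}. For the converse, suppose that $T(z)=v$ and $z_j\neq v_j$. Switching $z_j$ to $v_j$ leaves the treatment of peer $j$ unchanged by \Cref{ass:mono}. It then leaves all treatments unchanged, including that of $i$, by \Cref{ass:irr}. The vector $x^v$ differs from $x$ only where $v_j=0$ and $x^v_j=1$. It differs from $x'$ only where $v_j=1$ and $x^v_j=0$. Both $x$ and $x'$ are therefore reached from $x^v$ by such switches, which proves the claim.

\subsection{First stage and reduced form}
With $x=0$ and $x'=1$ we have $x^v=1-v$. By \eqref{eq:key} and \Cref{ass:iv},
\[
\PP[T(0)=T(1)=v,\ D_i(d,d)=d]=\PP[D_{(i)}=v,D_i=d|Z_i=d,Z_{(i)}=1-v].
\]
Summing over $v$ and subtracting from $\PP[D_i(d,d)=d]$ gives \eqref{eq:share}.

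Let $\mathcal S=\{D_i(d,1)>D_i(d,0)\}$, so that $\PP[\mathcal S]=w(d)$. The difference $Y_i(d,T(1))-Y_i(d,T(0))$ vanishes if $T(1)=T(0)$. Hence
\[
s(d)\theta(d)=\E\big[\{Y_i(d,T(1))-Y_i(d,T(0))\}\I\{D_i(d,d)=d\}\big].
\]
By \Cref{ass:iv},
\[
r(d)=\E\big[Y_i(d,T(1))\I\{D_i(d,1)=d\}-Y_i(d,T(0))\I\{D_i(d,0)=d\}\big].
\]
By \Cref{ass:mono}, $s(d)\theta(d)-r(d)$ equals $\E[Y_i(0,T(1))\I_{\mathcal S}]$ if $d=0$ and $-\E[Y_i(1,T(0))\I_{\mathcal S}]$ if $d=1$. This gives \eqref{eq:wald}. \qed

\section{Proof of \Cref{thm:arms}}\label{app:arms}

\subsection{Types}
In all constructions, $D_i=Z_i$ and the take-up of the peers is $T(Z_{(i)})$ for a random map $T:\{0,1\}^m\to\{0,1\}^m$. Hence $w(d)=0$. We call $T$ a \emph{type} if it satisfies monotonicity and irrelevance.

Suppose that the peers are divided into blocks, and that all members of a block follow one nondecreasing binary function of the assignments in that block. This defines a type, because an assignment that changes anything also changes the take-up of its recipient. Unless stated otherwise, the outcome is the fraction of treated peers.

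\subsection{One omitted assignment}\label{app:four}
For $v\in\{0,1\}^m\setminus\{0,1\}$, let $f(z)=\max_{j:v_j=1}z_j$ and $g(z)=\min_{j:v_j=0}z_j$. Consider the four types
\[
T_{11}=fv+g(1-v),\qquad T_{00}=v,\qquad T_{10}=fv,\qquad T_{01}=v+g(1-v).
\]
For $\epsilon\in[-1,1]$, the population $P_{v,\epsilon}$ gives probability $(1+\epsilon)/4$ to each of $T_{11}$ and $T_{00}$, and $(1-\epsilon)/4$ to each of $T_{10}$ and $T_{01}$. Each block responds with probability $1/2$, and only $T_{00}$ does not respond at all. Therefore
\begin{equation}\label{eq:four}
r(d)=\frac12,\qquad s(d)=\frac{3-\epsilon}{4},\qquad\theta(d)=\frac2{3-\epsilon}.
\end{equation}

If $f(z)=1$, then $T_{11}(z)=T_{01}(z)$ and $T_{10}(z)=T_{00}(z)$. If $g(z)=0$, then $T_{11}(z)=T_{10}(z)$ and $T_{01}(z)=T_{00}(z)$. In both cases the distribution of $T(z)$ does not depend on $\epsilon$. The only remaining assignment is $z=1-v$. Part 1 follows by choosing $v$ with $1-v\notin\mathcal Z$ and taking $\epsilon=\pm1$.

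\subsection{A small set of assignments}
Place each peer independently and uniformly in one of $k$ blocks $B_1,\dots,B_k$. Take $z,z'\in\mathcal Z$ such that at least $m/k$ peers have $z_j>z'_j$. A given block contains none of these peers with probability at most $(1-1/k)^{m/k}<e^{-m/k^2}$. Since $kM^2e^{-m/k^2}\leq1$, there is a partition such that, for all $z,z'\in\mathcal Z$ and all $b$,
\begin{equation}\label{eq:hit}
z\leq z'\text{ on }B_b\ \Longrightarrow\ |z'|>|z|-m/k,
\end{equation}
where $|z|=\sum_jz_j$.

Set $U_0=\{1\}$. For $b=1,\dots,k$, let $f_b(x)=1$ if $x\geq z$ on $B_b$ for some $z\in U_{b-1}$, and $f_b(x)=0$ otherwise. Let $U_b=\{z\in\mathcal Z:f_b(z)=1\}$. Each $f_b$ is a nondecreasing function of the assignments in $B_b$, and $U_{b-1}\subseteq U_b$. By \eqref{eq:hit} and induction, $|z|>m-bm/k\geq0$ for all $z\in U_b$ with $b\geq1$. It follows that $f_b(0)=0$ and $f_b(1)=1$, and that $f_1\leq\dots\leq f_k$ on $\mathcal Z$.

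Let $v^c$ be the indicator vector of $B_{c+1}\cup\dots\cup B_k$, with $v^k=0$. In the first population, $b$ is uniform on $\{1,\dots,k\}$. Block $b$ follows $f_b$, later blocks are always-takers, and earlier blocks are never-takers. Every group responds, and $\theta(d)=\E|B_b|/m=1/k$.

The second population is uniform on $k$ types: the constant types $v^1,\dots,v^{k-1}$, and the type in which every block $b$ follows $f_b$. Only the last type responds, and $\theta(d)=1$.

Fix $z\in\mathcal Z$ and let $c$ be the number of blocks with $f_b(z)=0$. In the first population, take-up is $v^b$ if $b\leq c$ and $v^{b-1}$ if $b>c$. It is thus uniform on the list $v^1,\dots,v^{k-1},v^c$. The same holds in the second population. The outcome is a function of take-up, which proves part 2. \qed

\section{Proof of \Cref{prop:sat}}
Condition on the potential treatments of the group, and write $T(z)=D_{(i)}(d,z)$. Let $V_1,\dots,V_m$ be independent and uniform on $[0,1]$, and let $X(p)$ have elements $\I\{V_j\leq p\}$.

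For $p\leq q$, define $\lambda^{p,q}_v(z)=\prod_{j:v_j=1}\ell_p(z_j)\prod_{j:v_j=0}\ell_q(z_j)$. This is the distribution of the vector $x^v$ in \eqref{eq:key} when $x=X(p)$ and $x'=X(q)$. Summing \eqref{eq:key} over $v$ gives
\begin{equation}\label{eq:void}
\sum_z\lambda^{p,q}_{T(z)}(z)=\PP[T(X(p))=T(X(q))]\leq1.
\end{equation}
The equality continues to hold if we multiply the terms on the left by $\I\{D_i(d,z)=d\}$ and add the event $\{D_i(d,X(p))=d\}$, or equivalently $\{D_i(d,X(q))=d\}$, on the right.

\subsection{Mean}
Write $X_b=X(p_b)$. Given $b$,
\begin{align*}
\E[\I\{D_i=d\}W']&=\PP[D_i(d,X_{b-1+d})=d],\\
\E[\I\{D_i=d\}W]&=\PP[D_i(d,X_{b-1+d})=d,\ T(X_{b-1})=T(X_b)].
\end{align*}
Hence $\E[H]=\E[J]$, where
\[
J=\sum_{b=1}^k\I\{D_i(d,X_{b-1+d})=d,\ T(X_{b-1})\neq T(X_b)\}.
\]
By monotonicity, $J=0$ outside $\mathcal C_d$. On $\mathcal C_d$, the map $T$ changes at some step, because $X_0=0$ and $X_k=1$ almost surely. Take the first such step $b$ if $d=0$, and the last if $d=1$. Then $T(X_{b-1+d})=T(d)$, so $D_i(d,X_{b-1+d})=D_i(d,d)=d$ by the claim following \eqref{eq:key}. Thus $1\leq J\leq k$ on $\mathcal C_d$. Averaging over groups proves the first statement.

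\subsection{Second moment}
Fix $b$ and put $p=p_{b-1}$, $q=p_b$, and $\bar p=\bar p_b$. Then $\ell_p^2/\ell_{\bar p}=\chi\,\ell_{p'}$ and $\ell_q^2/\ell_{\bar p}=\chi\,\ell_{q'}$, where
\[
\chi=1+\frac{(q-p)^2}{1-(1-p-q)^2},\qquad p'=\frac{p^2}{\chi\bar p}\leq q'=\frac{q^2}{\chi\bar p}.
\]
It follows that $\E[W'^2]=\chi^m$. By \eqref{eq:void}, applied to $p'$ and $q'$,
\[
\E[W^2]=\chi^m\sum_z\lambda^{p',q'}_{T(z)}(z)\leq\chi^m .
\]
Write $p=\sin^2\alpha$ and $q=\sin^2\beta$ with $\beta-\alpha=\pi/(2k)$. Then $q-p=\sin(\alpha+\beta)\sin(\beta-\alpha)$ and $1-p-q=\cos(\alpha+\beta)\cos(\beta-\alpha)$. The denominator in $\chi$ is therefore at least $\sin^2(\alpha+\beta)$, so $\chi\leq1+\sin^2(\pi/(2k))$. Both weights are nonnegative, so $(W'-W)^2\leq W'^2+W^2$. \qed

\section{Proof of \Cref{thm:rate}}

\subsection{Upper bound}\label{app:upper}
If $N<4$, the estimator $\hat\theta=0$ suffices. Otherwise, give each of the assignments $(d,0)$ and $(d,1)$ to $\lfloor N/4\rfloor$ groups, and let $\hat r$ be the sample analogue of $r(d)$. Use the saturation design for the remaining groups, and let $\bar H$ be the sample mean of $H$. By \Cref{prop:sat},
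\begin{equation}\label{eq:var}
\operatorname{Var}(\hat r)\leq\frac4N,\qquad\operatorname{Var}(\bar H)\leq\frac{4k^2}{N}\Big(1+\sin^2\frac\pi{2k}\Big)^m .
\end{equation}
Take $k=1$ and $\hat\theta=\hat r/\max\{\bar H,1/2\}$. Since $s(d)\geq1/2$ and $|\theta(d)|\leq1$,
\[
|\hat\theta-\theta(d)|\leq2|\hat r-r(d)|+2|\bar H-s(d)|.
\]
The mean of the right-hand side is at most $4(1+2^{m/2})/\sqrt N\leq6\sqrt{2^m/N}$. If $N<2^m$, use $\hat\theta=0$ instead.

\subsection{Lower bound}
Let $P_\epsilon$ be the mixture of the populations $P_{v,\epsilon}$ of Appendix \ref{app:four} over a uniform $v\in\{0,1\}^m\setminus\{0,1\}$. It satisfies \eqref{eq:four} and belongs to $\mathcal P$. Reveal the vector $v$ of each group after its assignment has been chosen. This can only increase the divergences below.

For any assignment $z$, the observation depends on $\epsilon$ only if $v=1-z$, which has probability at most $1/(2^m-2)$. Coupling the groups one at a time bounds the total variation distance between the data under $P_1$ and $P_{-1}$ by $N/(2^m-2)$. This proves the last statement.

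Given $v=1-z$, the Kullback--Leibler divergence of $P_\epsilon$ from $P_0$ is at most the $\chi^2$ divergence, which equals $\epsilon^2$. By the chain rule, the divergence for the whole sample is at most $N\epsilon^2/(2^m-2)$ under any design. For $\epsilon=\frac12\min\{1,\sqrt{2^m/N}\}$ this is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

The two effects differ by at least $2\epsilon/9$. The sum of the two mean absolute errors of any estimator is at least this difference times one minus the total variation distance. The larger error is therefore at least $\epsilon/18$. \qed

\section{Proof of \Cref{thm:factor}}

\subsection{Upper bound}
Use the design of Appendix \ref{app:upper} with $k=\lceil\pi\kappa\rceil$. Then
\[
\Big(1+\sin^2\frac{\pi}{2k}\Big)^m\leq\exp\frac{m\pi^2}{4k^2}\leq N^{1/4},
\]
and $k^2\leq m$ for large $m$. Let $\rho=\E[H]$, so that $\rho\geq s(d)\geq|r(d)|\geq1/m$. By \eqref{eq:var}, the variances of $\hat r/r(d)$ and $\bar H/\rho$ are at most $4m^3N^{-3/4}\leq4m^{-3/4}$. For large $m$, Chebyshev's inequality shows that both ratios lie in $[1/2,3/2]$ with probability at least $0.9$. On this event, $\hat\theta=\hat r/(3\bar H)$ satisfies
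\[
\frac{\theta(d)}{\hat\theta}=3\cdot\frac{r(d)}{\hat r}\cdot\frac{\bar H}{\rho}\cdot\frac{\rho}{s(d)}\in[1,9k].
\]

\subsection{Lower bound: notation}
Since $R(m,N)\geq1$, we may assume that $\kappa$ exceeds a large universal constant. Set
\[
L=\log N,\qquad B=2\sqrt{mL}=\frac{2m}{\kappa},\qquad n=\lceil2\log\kappa\rceil,\qquad\eta=\frac{2e^8n}{\kappa}.
\]
We then have $\eta\leq1/4$ and $2B\leq m/2$. We also have $n\leq L$, because $\kappa^2\leq m$ and $N\geq m^5$.

We work with signed measures on the types of Appendix \ref{app:arms}. The total variation norm of such a measure is $\|\cdot\|$, and $[T]$ is the unit mass at $T$. For an assignment $z$ and a take-up vector $v$, let $h(z,v)$ be the number of peers with $z_j\neq v_j$.

\subsection{Lower bound: matching moments}
Under the distribution $\Pi_t$, the peers are independent. Each is a complier with probability $t$, and an always-taker or never-taker with probability $(1-t)/2$ each. Then
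\[
\Pi_t[T(z)=v]=2^{-m}\phi_t(h(z,v)),\qquad\phi_t(h)=(1+t)^{m-h}(1-t)^h .
\]
For complex $t$ and $h$ with $|t|\leq1/2$ and $|h-m/2|\leq2B$,
\[
|\phi_t(h)|=\Big|\exp\Big\{\frac m2\log(1-t^2)-\Big(h-\frac m2\Big)\log\frac{1+t}{1-t}\Big\}\Big|\leq\exp\{m|t|^2+6B|t|\}.
\]
Let $\bar t=n/B$, so that $\bar t\leq1/(2\kappa)$. For $|t|\leq\bar t$, the bound is at most $\exp\{n^2/(4L)+6n\}\leq e^{7n}$. By Cauchy's estimates, for $0\leq t\leq e^{-8}\bar t$ the function $\phi_t(h)$ differs from its Taylor polynomial of degree $n$ in $t$ by at most
\begin{equation}\label{eq:taylor}
e^{7n}\sum_{j>n}e^{-8j}\leq e^{-n}\leq\kappa^{-2}.
\end{equation}

Take $t_*=1/m$ and the nodes $t_j=j^2/(\eta m)$ for $j=0,\dots,n$. All of them lie in $[0,e^{-8}\bar t]$, because $t_*\leq t_1$ and $t_n=e^{-8}\bar t$. The Lagrange weights
\[
c_j=\prod_{l\in\{0,\dots,n\}\setminus\{j\}}\frac{\eta-l^2}{j^2-l^2}
\]
satisfy $Q(t_*)=\sum_jc_jQ(t_j)$ for every polynomial $Q$ of degree at most $n$. We have $0\leq c_0\leq1$. For $j\geq1$,
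\[
|c_j|\leq\frac\eta{j^2}\prod_{l\in\{1,\dots,n\}\setminus\{j\}}\frac{l^2}{|j^2-l^2|}=\frac\eta{j^2}\cdot\frac{2(n!)^2}{(n-j)!\,(n+j)!}\leq\frac{2\eta}{j^2}.
\]
Hence $\sum_{j\geq1}|c_j|\leq4\eta$ and $1+\sum_{j\geq0}|c_j|\leq3$. Define
\[
\mu=\Pi_{t_*}-\sum_{j=0}^nc_j\Pi_{t_j},\qquad\phi=\phi_{t_*}-\sum_{j=0}^nc_j\phi_{t_j}.
\]
The measure $\mu$ has total mass zero, and $\mu[T(z)=v]=2^{-m}\phi(h(z,v))$. The Taylor polynomials cancel in $\phi$, so \eqref{eq:taylor} gives
\begin{equation}\label{eq:phi}
|\phi(h)|\leq\delta:=3\kappa^{-2}\quad\text{for all complex $h$ with }|h-m/2|\leq2B.
\end{equation}

\subsection{Lower bound: cancellation by spillover compliers}
Let $\psi$ be the continuous function on the real line that equals $\phi$ on $I=[m/2-B,m/2+B]$, is zero outside $[m/2-2B,m/2+2B]$, and is linear on the two remaining intervals. By \eqref{eq:phi} and Cauchy's estimates, $|\phi'|\leq\delta/B$ and $|\phi''|\leq2\delta/B^2$ on $I$. The total variation of $\psi'$ is therefore at most $10\delta/B$: at most $4\delta/B$ inside $I$, $4\delta/B$ at the ends of $I$, and $2\delta/B$ at the outer ends.

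For integers $h\geq0$, define the second differences
\[
\gamma_h=\psi(h)-2\psi(h+1)+\psi(h+2)=\int\max\{0,1-|x-h-1|\}\,d\psi'(x).
\]
The integrands sum over $h$ to at most one, and $\gamma_h=0$ for $h\geq m$. Hence
\begin{equation}\label{eq:gamma}
\sum_{h\geq0}(h+1)|\gamma_h|\leq\frac{10m\delta}{B}=\frac{15}{\kappa}.
\end{equation}

For $v\neq0$, let $a(z,v)$ count the peers with $v_j=1$ and $z_j=0$. Let $b(z,v)$ count those with $v_j=0$ and $z_j=1$, so that $a+b=h$. For integers $\alpha,\beta\geq0$, put $f(z)=\I\{a(z,v)\leq\alpha\}$ and $g(z)=\I\{b(z,v)>\beta\}$, and define
\[
T^+_{v\alpha\beta}=fv+g(1-v),\qquad T^-_{v\alpha\beta}=fgv+g(1-v).
\]
The first map is a block rule, and hence a type. The second is monotone and also satisfies irrelevance. Indeed, the assignment of a peer with $v_j=1$ can change take-up only by changing $fg$, which is that peer's treatment. The assignment of a peer with $v_j=0$ can do so only by changing $g$, which is that peer's treatment.

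The two types differ only when $a(z,v)\leq\alpha$ and $b(z,v)\leq\beta$. Their take-up is then $v$ and $0$, respectively. Define
\[
\nu=2^{-m}\sum_{v\neq0}\ \sum_{\alpha,\beta\geq0}\gamma_{\alpha+\beta}\big([T^+_{v\alpha\beta}]-[T^-_{v\alpha\beta}]\big).
\]
This measure has total mass zero, and $\|\nu\|\leq30/\kappa\leq\eta$ by \eqref{eq:gamma}. For every $z$ and every $v\neq0$, the sums telescope:
\[
\nu[T(z)=v]=2^{-m}\sum_{\alpha\geq a(z,v)}\ \sum_{\beta\geq b(z,v)}\gamma_{\alpha+\beta}=2^{-m}\psi(h(z,v)).
\]

Let $\sigma=\mu-\nu$. Then $\sigma[T(z)=v]=0$ whenever $v\neq0$ and $h(z,v)\in I$. For $0\leq t\leq\bar t$, the distance $h(z,T(z))$ is binomial under $\Pi_t$, with mean within $m\bar t/2\leq B/2$ of $m/2$. By Hoeffding's inequality, it falls outside $I$ with probability at most $2e^{-B^2/(2m)}=2N^{-2}$.

We apply this bound to each term of $\phi$. We also apply it to $\psi$, using $|\psi|\leq1=\phi_0$. Since $\sigma$ has total mass zero, we obtain for every $z$
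\begin{equation}\label{eq:tv}
\sum_v|\sigma[T(z)=v]|\leq2\sum_{v\neq0}|\sigma[T(z)=v]|\leq2(3+1)\cdot2N^{-2}=16N^{-2}.
\end{equation}

\subsection{Lower bound: construction of the populations}
Write $\sigma=\Pi_{t_*}-c_0\Pi_0-\xi$, where $\xi=\sum_{j\geq1}c_j\Pi_{t_j}+\nu$ and $\|\xi\|\leq5\eta$. Let $\xi^+$ and $\xi^-$ be the positive and negative parts of $\xi$. The nonnegative measures
\[
\Pi_{t_*}+\xi^-\qquad\text{and}\qquad c_0\Pi_0+\xi^+
\]
differ by $\sigma$ and have the same total mass. Give all these groups the outcome zero. To both measures, add mass $\eta$ of groups in which all peers are compliers and the outcome is the fraction of treated peers. Divide by the common total mass $K\in[1,1+6\eta]$ to obtain two populations.

In both populations, $r(d)=\eta/K\geq1/m$, so both belong to $\mathcal Q$. In the first, $Ks(d)\geq1-(1-1/m)^m\geq1/2$, so its effect satisfies $0<\theta_1\leq2\eta$. In the second, $Ks(d)\leq6\eta$, because no group responds under $\Pi_0$. Its effect therefore satisfies $\theta_2\geq1/6$.

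By \eqref{eq:tv}, the observations of one group are within total variation distance $8N^{-2}$ at every assignment. Coupling the groups one at a time gives a distance of at most $8/N$ under any design. If $R<\theta_2/\theta_1$, the events $\{1\leq\theta_1/\hat\theta\leq R\}$ and $\{1\leq\theta_2/\hat\theta\leq R\}$ are disjoint. As $N>10$, they cannot both have probability at least $0.9$ under their respective populations. Hence
\[
R(m,N)\geq\frac1{12\eta}=\frac{\kappa}{24e^8\lceil2\log\kappa\rceil},
\]
which proves the lower bound. \qed

\section{Proof of \Cref{prop:personal}}
Let $K$ now denote the number of compliers among the peers, and let $G(u)=\E[\I\{D_i(d,d)=d\}u^K]$. Then $s(d)=G(1)-G(0)$, and $|G|\leq1$ on the unit circle. Put $x_j=1$ if $D_j=Z_j$ and $x_j=-1$ otherwise, and define
\[
S(u)=\I\{D_i=d\}\prod_j\big(1-(1-u)x_j\big).
\]
Given the compliance types, $x_j=1$ for compliers, and the other $x_j$ are independent fair signs. Therefore $\E[S(u)]=G(u)$. For $u=e^{\mathrm i\omega}$ we also have $\E|S(u)|^2\leq(1+|1-u|^2)^m\leq e^{m\omega^2}$.

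Let $a=m^{-1/3}$. Let $F$ be the outer function on the unit disk whose boundary modulus is $\varepsilon^{-(1-a)/a}$ for $|\omega|\leq\pi a$ and $\varepsilon$ elsewhere. The logarithm of this modulus has mean zero, so we can normalize $F(0)=1$. Since $F$ is bounded and analytic,
\[
G(0)=\frac1{2\pi}\int_{-\pi}^{\pi}G(e^{\mathrm i\omega})F(e^{\mathrm i\omega})\,d\omega .
\]
Estimate $G(0)$ by the real part of this integral over $|\omega|\leq\pi a$, with $G$ replaced by the sample mean of $S$. The mean absolute error is at most
\[
\varepsilon+\varepsilon^{-1/a}e^{m\pi^2a^2/2}N^{-1/2}\leq2\varepsilon .
\]
The sample mean of $S(1)$ estimates $G(1)$ with mean absolute error at most $N^{-1/2}\leq\varepsilon$. \qed

\end{document}
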